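# How Many States It Takes for Approximate Policy Iteration to Lose an Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

With discount factor $\beta$, horizon $H=1/(1-\beta)$ and arbitrary evaluation errors of size $\epsilon$, approximate policy iteration has asymptotic loss at most $2\beta\epsilon H^2$. The classical tight example starts from an optimal policy and needs on the order of $H$ states. Petrik and Scherrer argued that the bound is loose when the problem is held fixed. We determine how the worst case depends on the size of the problem. From an optimal initial policy, $\Theta(\log H)$ states are necessary and sufficient to reach the bound within a constant factor. More generally, for $n\ge26$ states, $m\ge10$ actions per state and $H\ge12$, the worst loss from an optimal initial policy is, up to a constant factor,
$$\epsilon H\cdot\min\{m,\ 1+(\ln H)/n\}^{\Theta(n)}.$$
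The initial policy matters. From a poor one, a single two-state problem attains the classical bound exactly at every discount factor, with an error size that depends on the discount factor.

## 1 Introduction

The standard guarantee for approximate policy iteration grows quadratically with the horizon [2]. Petrik and Scherrer [6] use this growth as one explanation of why an artificially low discount factor can improve the solution. They then question the explanation. The example that makes the guarantee tight [2, Example 6.4] has an unbounded number of states and rewards that depend on the discount factor. On a fixed Markov decision process (MDP), they observe, the loss can only grow linearly with the horizon. Their analysis of sparse rewards accordingly works with an approximation error of order $\epsilon H$.

That observation rests on the range of the value function. It gives a bound proportional to the largest reward, which does not shrink with $\epsilon$. It therefore leaves open whether having few states limits how much a small error can be amplified.

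Later tightness results for value iteration [8] and modified policy iteration [5] reuse or generalize the chain of [2]. On that chain, policy iteration starts at the optimum and consumes a new state at every iteration. With $n$ states, its loss reaches $2(\beta-\beta^n)\epsilon H^2\le 2\beta\epsilon H(n-1)$. This suggests that the amplification beyond $\epsilon H$ is linear in $n$.

We show that it can be exponential. For $H\ge12$, we construct an MDP with at most $12\log_2H$ states and ten actions per state on which the algorithm starts at an optimal policy, loses at least $1/144$ of the classical bound, and never recovers. A new upper bound shows that this number of states is optimal up to a constant factor. With $n$ states, no iterate falls below an earlier one by more than $O_n(\epsilon H(1+\ln H)^n)$, whatever the rewards and the number of actions. As in [2, 5, 8], errors are constrained only in the maximum norm. Our lower bounds choose them adversarially.

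Section 2 sets up the model. Section 3 proves the upper bound, and Section 4 gives the construction that matches it. Section 5 shows that two states suffice for exact tightness when the initial policy is poor, and computes the effect of lowering the discount factor in that example.

## 2 Framework and Notations

An MDP has finitely many states, finitely many actions in each state, and non-negative rewards. A policy $\pi$ picks one action per state. It has a reward vector $r_\pi$, a transition matrix $P_\pi$ and a value $v_\beta^\pi=(I-\beta P_\pi)^{-1}r_\pi$, where $0<\beta<1$. The optimal value is $v_\beta$. We write $L_\pi v=r_\pi+\beta P_\pi v$ and $Lv=\max_\pi L_\pi v$, and call $\pi$ *greedy* for $v$ when $L_\pi v=Lv$. Vector inequalities and minima are componentwise, and a scalar stands for the corresponding constant vector.

**Definition 1.** For $\epsilon>0$, an *$\epsilon$-run* is a sequence of policies $\pi_0,\pi_1,\dots$ in which each $\pi_{k+1}$ is greedy for some $\tilde v_k$ with $\|\tilde v_k-v_\beta^{\pi_k}\|_\infty\le\epsilon$.

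Throughout, we use
$$H=\frac1{1-\beta},\qquad u=\frac{2\beta\epsilon}{1-\beta}.$$
The classical bound [2, Proposition 6.2] states that every $\epsilon$-run satisfies
$$\limsup_{k\to\infty}\|v_\beta-v_\beta^{\pi_k}\|_\infty\le\frac{2\beta\epsilon}{(1-\beta)^2}=Hu.\tag{1}$$

We study the factor that replaces $H$ when we measure how far a run falls below its starting point.

**Definition 2.** Consider all MDPs with at most $n$ states and at most $m$ actions per state, where $m=\infty$ means no restriction. Let $\Lambda(n,m,\beta)$ be the supremum of
$$\big(v_\beta^{\pi_0}(s)-v_\beta^{\pi_k}(s)\big)/u$$
over these MDPs, all $\epsilon$-runs, all states $s$ and all $k$. Let $\Lambda^*(n,m,\beta)$ be the supremum of
$$\liminf_{k\to\infty}\|v_\beta-v_\beta^{\pi_k}\|_\infty/u$$
over those runs in which $\pi_0$ is optimal.

Clearly $\Lambda^*\le\Lambda$. We bound $\Lambda$ from above and $\Lambda^*$ from below.

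## 3 Error Bounds

The upper bound rests on the following idea. If the value of a state decreases, the new policy must rarely visit the states where a large improvement was available. An earlier policy with similar visit frequencies then cannot have been much better. A long decline therefore requires many different patterns of visits. The magnitudes of visit frequencies also drive the analysis of the exact simplex method in [7].

### 3.1 Deterioration Bound

Fix an $\epsilon$-run. Write $v_k=v_\beta^{\pi_k}$, $P_k=P_{\pi_k}$, $b_k=Lv_k-v_k\ge0$ and $G_k=(I-\beta P_k)^{-1}$. We have $G_k\ge I$ entrywise, and each row of $G_k$ sums to $H$. The first two parts of the next lemma follow the standard analysis in [2].

**Lemma 3.** *For all $0\le j\le k$:*

(a) $v_{k+1}-v_k\ge G_{k+1}b_k-u$;

(b) $v_j-v_k\le Hu$;

(c) $v_j-v_k\le G_j\min\{b_k,Hu\}$.

*Proof.* Greediness gives $L_{\pi_{k+1}}v_k\ge L\tilde v_k-\beta\epsilon\ge Lv_k-2\beta\epsilon$. Part (a) follows from the identity $v_{k+1}-v_k=G_{k+1}(L_{\pi_{k+1}}v_k-v_k)$.

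Since $G_{k+1}\ge I$, part (a) gives $v_{k+1}\ge Lv_k-u\ge L_{\pi_j}v_k-u$. Hence $v_j-v_{k+1}\le\beta P_j(v_j-v_k)+u$. Part (b) follows by induction from $k=j$, because $\beta H+1=H$.

For (c), let $f=\max\{v_j-v_k,0\}$. Then
$$v_j-v_k=L_{\pi_j}v_k-v_k+\beta P_j(v_j-v_k)\le b_k+\beta P_jf.$$
The right side is non-negative, so it also bounds $f$. Together with $f\le Hu$, this gives $(I-\beta P_j)f\le\min\{b_k,Hu\}$. Multiply by $G_j\ge0$. $\square$

**Theorem 4.** *For all $n$, $m$ and $\beta$,*
$$\Lambda(n,m,\beta)\le\min\left\{H,\ \ m^n,\ \ \Big(15+\frac{10\ln H}{n}\Big)^n\right\}.$$

*Proof.* The first bound is Lemma 3(b).

Fix a state $s$. Call $k\ge1$ a *record* if $v_k(s)<\min_{j<k}v_j(s)$, and call the difference between the two sides its *decrement*. For every $k$, the quantity $v_0(s)-v_k(s)$ is at most the sum of all decrements. Each decrement is at most $u$, by Lemma 3(a). Different records have different policies, which proves the second bound.

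For the third, let $C=e^n$ and $\theta=1/(nH)$. Cover $[0,H]$ by the intervals
$$[0,\theta],\quad(\theta,C\theta],\quad(C\theta,C^2\theta],\quad\dots$$
At most $1+\lceil\ln(nH^2)/n\rceil\le3+2(\ln H)/n$ intervals are needed. The *type* of $k$ lists, for each state $t$, the interval containing $G_k(s,t)$.

Let $j<k$ be records of the same type. Then $G_j(s,t)\le C\,G_k(s,t)+\theta$ for all $t$. Put $\delta=v_{k-1}(s)-v_k(s)>0$. Lemma 3(a) gives $(G_kb_{k-1})(s)\le u-\delta$. Lemma 3(c) then gives
$$v_j(s)-v_{k-1}(s)\le C\,(G_kb_{k-1})(s)+n\theta Hu\le C(u-\delta)+u.$$
Adding $\delta$, we obtain $v_j(s)-v_k(s)\le(C+1)u$.

Thus the first record of a type has decrement at most $u$, and the later records of that type have total decrement at most $(C+1)u$. Summing over types,
$$\Lambda\le(e^n+2)\big(3+2(\ln H)/n\big)^n.$$
The claim follows from $e^n+2\le5^n$. $\square$

### 3.2 Global Error Bound

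Suppose that the policies are computed with $\beta$ but evaluated with a discount factor $\gamma\in[\beta,1)$. Non-negativity of the rewards gives $v_\gamma^\pi\ge v_\beta^\pi$. Theorem 2 of [6] bounds $\|v_\gamma-v_\beta\|_\infty$ by the first term on the right below. Hence every iterate satisfies
$$\|v_\gamma-v_\gamma^{\pi_k}\|_\infty\le\frac{\gamma-\beta}{(1-\beta)(1-\gamma)}\|r\|_\infty+\|v_\beta-v_\beta^{\pi_0}\|_\infty+\frac{2\beta\epsilon}{1-\beta}\,\Lambda(n,m,\beta).$$
For a fixed MDP and an initial policy within $O(u)$ of optimal, this justifies an approximation term of order $\epsilon/(1-\beta)$, as used in [6, Section 5]. The constant is independent of the rewards but exponential in $n$. We now show that this dependence is unavoidable.

## 4 Bound Tightness

**Theorem 5.** *Let $d\ge1$ be an integer and let $M\ge2$ be a power of two. Assume that $H\ge2^{3dM}$, or that $M=2$ and $H\ge6\cdot2^d$. Then*
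$$\Lambda^*(12d+14,\ 3M+4,\ \beta)\ge\frac{M^d-1}{6}.$$

We describe the MDP by non-negative costs and take $\epsilon=1$. Subtracting the costs from a constant gives non-negative rewards, and rescaling gives any $\epsilon$. For a cost-to-go function $J$, the *lookahead* of an action is its cost plus $\beta$ times the expectation of $J$ at the next state. Greedy actions minimize the lookahead.

The run makes a counter count upward, and the count is the cost paid on each cycle of three steps. Counters also underlie the running-time lower bounds for exact policy iteration [3, 10], and [10] alternates between copies of a counter, as we do. In those constructions every increment improves the policy. Ours must make the policy worse, although resetting the counter would save far more than an error of size one can conceal.

The concealment comes from the true values. At each iteration, one state is trapped in a slightly more expensive cycle, which raises its cost-to-go by an amount of order $H$. The cheaper settings of the counter lead to that state too often to be attractive. When the policy reacts, a different state becomes the expensive one.

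### 4.1 The Counter

Let $K=M^d$, $W=2^d-1$ and $E=\beta^3/(1-\beta^3)$. For $a\in\{0,\dots,M-1\}$, let $\kappa_a$ be the number obtained by reading the binary digits of $a$ in base $2^d$. Then $0=\kappa_0<\kappa_1<\dots<\kappa_{M-1}$. Every $N\in\{0,\dots,K-1\}$ can be written as
$$N=\sum_{i=0}^{d-1}2^i\kappa_{a_i(N)},\tag{2}$$
where the *digit* $a_i(N)$ consists of the bits of $N$ in positions $i,i+d,i+2d,\dots$. This is the usual bit-interleaving (Morton) order. In particular $W\kappa_{M-1}=K-1$. Define
$$Q_0=1,\qquad Q_a=Q_{a-1}\big(1+2W(\kappa_a-\kappa_{a-1})\big).$$

**Lemma 6.** *Under the assumptions of Theorem 5:*

(a) $2K-1\le Q_{M-1}\le E$.

(b) *For every $a$, the function $\phi_a(j)=W\kappa_j+Q_a/(2Q_j)$ on $\{0,\dots,M-1\}$ attains its minimum at $j=a$.*

*Proof.* Expanding the product gives $Q_{M-1}\ge1+2W\kappa_{M-1}=2K-1$.

Since $E+1=H/(1+\beta+\beta^2)\ge H/3$, the upper bound in (a) holds whenever $3(Q_{M-1}+1)\le H$. For $M=2$ we have $Q_1=2^{d+1}-1$, so this is the condition $H\ge6\cdot2^d$.

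In general, let $2^t$ be the largest power of two dividing $a\ge1$. Then $\kappa_a-\kappa_{a-1}\le2^{dt}$, so $Q_a/Q_{a-1}\le2^{d+1+dt}$. The exponents $t$ sum to at most $M-1$ over $a=1,\dots,M-1$. Thus $Q_{M-1}\le2^{3d(M-1)}$, and $3(Q_{M-1}+1)\le6Q_{M-1}\le2^{3dM}$.

For (b), the definition of $Q_j$ gives
$$\phi_a(j)-\phi_a(j-1)=W(\kappa_j-\kappa_{j-1})\Big(1-\frac{Q_a}{Q_j}\Big).$$
This is non-positive for $j\le a$ and positive for $j>a$. $\square$

### 4.2 The Decision Process

The states are:

- four *hubs* $h_*,h_0,h_1,h_2$;
- six *banks* $\mathcal A_0,\mathcal A_1,\mathcal A_2,\mathcal B_0,\mathcal B_1,\mathcal B_2$, each with its own *selectors* $s_0,\dots,s_{d-1}$ and *relays* $x_0,\dots,x_{d-1},y$;
- two *starters* $w_1,w_2$ and two further relays $z_1,z_2$.

Numerical indices of hubs and banks are read modulo 3. The actions are as follows.

| State | Action | Cost | Next state |
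|---|---|---|---|
| any hub | enter $\mathcal A_t$, for any $t$ | $0$ | selector $s_i$ of $\mathcal A_t$ with probability $2^i/W$ |
| $h_t$, $t\in\{0,1,2\}$ | enter $\mathcal B_t$ | $0$ | selector $s_i$ of $\mathcal B_t$ with probability $2^i/W$ |
| $h_t$, $t\in\{1,2\}$ | enter $w_t$ | $\beta$ | $w_t$ |
| $w_t$ | (only action) | $0$ | $z_t$ |
| selector $s_i$ | $a\in\{0,\dots,M-1\}$ | $W\kappa_a$ | $x_i$ with probability $1/Q_a$, otherwise $y$, in the same bank |
| any relay | $[t,q]$ | $0$ | $h_t$ with probability $q$, otherwise $h_*$ |

In the last row, $t$ is any index modulo 3 and $q\in\{0,1,Q_0/E,\dots,Q_{M-1}/E\}$. These are probabilities by Lemma 6(a). We identify the three actions $[t,0]$.

There are $12d+14$ states and at most $3M+4$ actions per state. Every trajectory from a hub returns to a hub after exactly three steps.

### 4.3 The Run

Under $\pi_0$, the hubs enter $\mathcal A_0$, the selectors play $0$, and the relays go to $h_*$. This policy never pays a cost, so it is optimal. The loss of any policy is therefore its cost-to-go.

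For $k\ge1$, let
$$N_k=\min\{\max\{k-2,0\},\,K-2\}.$$
Then $N_1=N_2=0$ and $N_{k+1}-N_k\in\{0,1\}$.

A bank *holds* $N$ if each selector $s_i$ plays $a_i(N)$. By (2), the expected cost paid at the selectors of such a bank is $N$. A bank *shows* $N$ under $\pi_k$ if $y$ plays $[k,0]$ and each $x_i$ plays $[k,Q_{a_i(N)}/E]$. For $k\ge1$, define $\pi_k$ by three rules.

- **Hubs.** The hub $h_k$ enters $w_k$ if $k\le2$, and $\mathcal B_k$ otherwise. The other three hubs enter $\mathcal A_k$.
- **Relays.** The bank $\mathcal A_j$ shows $N_j$ for $j=k,k+1,k+2$. The bank $\mathcal B_j$ shows $N_j+1$ for $j=k+1,k+2$. The relays of $\mathcal B_k$ play $[k,1]$. So do $z_1$ and $z_2$, except that $z_2$ plays $[1,0]$ when $k=1$.
- **Selectors.** Under $\pi_1$, every bank holds $0$. For $k\ge2$, the bank $\mathcal B_{k-1}$ holds $0$, and every other bank holds the number it showed under $\pi_{k-1}$.

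These rules imply that, under $\pi_k$ and for $j\in\{k,k+1\}$,
$$\mathcal A_j\text{ holds }N_j\quad(k\ge1),\qquad\mathcal B_j\text{ holds }N_j+1\quad(k\ge2).\tag{3}$$
Let $J_k$ be the exact cost-to-go of $\pi_k$.

**Lemma 7.** *Let $k\ge1$, $X=\beta^2J_k(h_*)$ and $X'=\beta^2J_k(h_k)$. The three hubs other than $h_k$ have the same cost-to-go, and*
$$X'=E(N_k+1),\qquad X=X'-E/2.$$
*In a bank that shows $N$, action $j$ of selector $s_i$ has lookahead $X+\phi_{a_i(N)}(j)$ with respect to $J_k$.*

*Proof.* The hubs other than $h_k$ take identical actions, so their values agree.

From $h_k$, the process returns to $h_k$ after three steps. The expected discounted cost of these steps is $\beta(N_k+1)$. This follows from (3) when $k\ge3$, and from $N_k=0$ when $k\le2$. Hence
$$J_k(h_k)=\frac{\beta(N_k+1)}{1-\beta^3},\tag{4}$$
which gives $X'$.

In a bank that shows $N$, put $a=a_i(N)$. Then $\beta J_k(y)=X$ and $\beta J_k(x_i)=X+(Q_a/E)(X'-X)$. Action $j$ of $s_i$ therefore has lookahead
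$$W\kappa_j+X+\frac{Q_a}{Q_j}\cdot\frac{X'-X}{E}.\tag{5}$$
The bank $\mathcal A_k$ both shows and holds $N_k$. Averaging (5) over its selectors, with $j=a$, gives
$$X=\beta^3\Big(N_k+X+\frac{X'-X}{E}\Big).$$
This rearranges to $2X=EN_k+X'$, so $X'-X=E/2$. Substituting in (5) proves the last claim. $\square$

**Lemma 8.** *The sequence $(\pi_k)$ is a $1$-run.*

*Proof.* We introduce errors only at selectors and starters. These states are successors only of hubs, so every other state compares exact lookaheads. First let $k\ge1$.

*Relays.* Under $\pi_{k+1}$, each relay moves only to $h_*$ or $h_{k+1}$. By Lemma 7, both minimize $J_k$ among the hubs. These actions are greedy.

*Selectors.* In a bank that shows $N$, the action $a_i(N)$ is greedy at $s_i$, by Lemmas 7 and 6(b). In $\mathcal B_k$ all relays have the same value, so the action $0$ is greedy. These are the choices of $\pi_{k+1}$.

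*Hubs.* A hub action is determined by its destination, which is a bank or a starter. Define the *price* of a destination as the exact lookahead of entering it, divided by $\beta$. Let $Z=X+N_k+\frac12$. There are three cases.

1. A bank that shows $N$ has price at least
$$\sum_i\frac{2^i}{W}\Big(X+W\kappa_{a_i(N)}+\frac12\Big)=X+N+\frac12,$$
with equality if it also holds $N$. Every number shown is at least $N_k$, so this price is at least $Z$.
2. The bank $\mathcal B_k$, and any starter whose relay plays $[k,1]$, have price at least $X'=X+E/2$. This is at least $Z$, because $E\ge2K-1$.
3. When $k=1$, the starter $w_2$ has price $X+1=Z+\frac12$.

All prices are thus at least $Z$. The policy $\pi_{k+1}$ uses two destinations. One is $\mathcal A_{k+1}$, whose price is $Z+N_{k+1}-N_k$ by (3). The other is $w_2$ if $k=1$. If $k\ge2$, it is $\mathcal B_{k+1}$, whose price is $Z+1+N_{k+1}-N_k$ by (3). In all cases, both used destinations have prices in $[Z,Z+2]$.

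Different destinations are entered through disjoint sets of states. For a used destination of price $V$, add the error $Z+1-V\in[-1,1]$ at its entry states. For every other destination, add the error $1$. The used destinations now have price exactly $Z+1$, and all others have price at least $Z+1$. The hub actions of $\pi_{k+1}$ are therefore greedy.

Finally let $k=0$, so that $J_0=0$. Every relay action is greedy, and so is the selector action $0$. Banks have price $0$ and starters have price $1$. The same choice of errors works with $Z=0$. $\square$

*Proof of Theorem 5.* For all $k\ge K$ we have $N_k=K-2$. By (4), the loss of $\pi_k$ is then at least
$$\frac{\beta(K-1)}{1-\beta^3}\ge\frac{\beta H(K-1)}{3}=\frac{K-1}{6}\,u.\qquad\square$$

Like the example of [2], this run uses ties between greedy actions. They can be removed at the expense of constant factors.

**Proposition 9.** *Under the assumptions of Theorem 5, there is an MDP with $O(d)$ states, at most $3M+4$ actions per state and discount factor $\alpha=\sqrt\beta$ with the following property. It has a $1$-run from an optimal policy in which every greedy policy is unique and the loss at iteration $k$ is at least $\|J_k\|_\infty$. Its horizon is at most $2H$.*

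*Proof.* Let $p_{s,a}$ be the transition vector of action $a$ at state $s$ above. Distinct actions of a state have distinct vectors.

Subdivide every possible transition $s\to s'$ by a new state $(s,s')$, which has a single action of cost zero. This adds $O(d)$ states. Add $\eta\|p_{s,a}-p_{s,\pi_0(s)}\|_2^2$ to the cost of $a$, for a small $\eta>0$. The policy $\pi_0$ still has cost zero.

With discount factor $\alpha$, the cost-to-go of $\pi_k$ at an old state $s$ lies between $J_k(s)$ and $J_k(s)+O(\eta)$. At $(s,s')$ it is $\alpha J_k(s')+O(\eta)$. Both estimates are uniform in $k$.

Let $\tilde J_k$ be the approximation from Lemma 8. Evaluate the old states exactly, and assign to $(s,s')$ the approximate value
$$\alpha\tilde J_k(s')-\frac{2\eta}{\alpha}\big(p_{s,\pi_{k+1}(s)}-p_{s,\pi_0(s)}\big)(s').$$
The error is at most $\alpha+O(\eta)$, which is below $1$ for small $\eta$. Up to a term independent of $a$, the new lookahead of $a$ is its old lookahead plus $\eta\|p_{s,a}-p_{s,\pi_{k+1}(s)}\|_2^2$. Its unique minimizer is $\pi_{k+1}(s)$. Finally, $1/(1-\alpha)=(1+\alpha)H\le2H$. $\square$

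### 4.4 Matching the Bounds

**Corollary 10.** *If $H\ge12$, there is an MDP with at most $12\log_2H$ states and at most ten actions per state, and an $\epsilon$-run from an optimal policy, such that for all large $k$*
$$\|v_\beta-v_\beta^{\pi_k}\|_\infty\ge\frac1{144}\cdot\frac{2\beta\epsilon}{(1-\beta)^2}.$$
*Conversely, on an MDP with at most $\frac1{10}\ln H$ states, every $\epsilon$-run from an optimal policy has loss at most $2\beta\epsilon/(1-\beta)^{3/2}$ at every iteration.*

*Proof.* Apply Theorem 5 and its proof with $M=2$ and $d=\lfloor\log_2(H/6)\rfloor\ge1$. Then $12d+14\le12\log_2H$ and $2^d-1\ge2^{d-1}\ge H/24$.

For the converse, put $\xi=(\ln H)/n\ge10$. Then $15+10\xi\le e^{\xi/2}$, so Theorem 4 gives $\Lambda\le\sqrt H$. $\square$

The two bounds also match at other sizes, up to the constant in the exponent.

**Theorem 11.** *Let $n\ge26$, $10\le m\le\infty$ and $H\ge12$, and put $\rho=\min\{m,\,1+(\ln H)/n\}$. Then*
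$$\frac1{144}\,\rho^{\,n/185}\le\Lambda^*(n,m,\beta)\le\Lambda(n,m,\beta)\le\rho^{\,5n}.$$

*Proof.* Let $\xi=(\ln H)/n$. If $\xi\le1$, then $H=e^{n\xi}\le(1+\xi)^{2n}$. If $\xi>1$, then $15+10\xi\le16(1+\xi)\le(1+\xi)^5$. The upper bound now follows from Theorem 4.

For the lower bound, let $d_0=\lfloor(n-14)/12\rfloor\ge1$, so that $n/37\le d_0\le n/12$. For any $d\le d_0$ and $M\le(m-4)/3$ that satisfy its assumptions, Theorem 5 gives $\Lambda^*\ge M^d/12$.

Suppose that $\xi\ge1/2$. Take $d=d_0$, and let $M$ be the largest power of two not exceeding $\min\{(m-4)/3,\,4\xi\}$. Then $M\ge2$ and $3dM\le n\xi\le\log_2H$, so Theorem 5 applies. Also $M>\min\{(m-4)/6,\,2\xi\}\ge\rho/10$. Hence $\rho\le10M\le M^5$ and $M^d\ge\rho^{n/185}$.

Suppose that $\xi<1/2$. Take $M=2$ and $d=\min\{d_0,\lfloor\log_2(H/6)\rfloor\}$. Since $\rho<2$ and $\rho^n\le H$, we have
$$2^d\ge\min\{2^{n/37},\,H/12\}\ge\rho^{n/185}/12.\qquad\square$$

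In particular, for a fixed $n\ge26$ and unrestricted actions, no bound of the form $C_n\,\epsilon/(1-\beta)$ holds, even from an optimal initial policy. The correct order is $\epsilon H(\ln H)^{\Theta(n)}$.

## 5 Poor Initial Policies

Theorem 4 limits how far a run can fall. It does not promise that a poor policy will improve. Oscillations between suboptimal policies on small MDPs are well documented [1, 4]. We show that on two states such an oscillation can attain (1) exactly.

Consider an MDP with two states and two actions. The action *move* goes to the other state with reward $1$. The action *stay* remains in place with reward $0$. Always moving is optimal for every discount factor, and $v_\beta=H$.

**Theorem 12.** *Let $\beta\in(0,1)$ and $\epsilon_\beta=(1-\beta)/(2\beta)$. On this MDP:*

(a) *There is an $\epsilon_\beta$-run with $\|v_\beta-v_\beta^{\pi_k}\|_\infty=2\beta\epsilon_\beta/(1-\beta)^2$ for every $k$.*

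(b) *If $\epsilon<\epsilon_\beta$, then in every $\epsilon$-run, $\pi_k$ is optimal for all $k\ge1$.*

*Proof.* Write $\bar s$ for the state other than $s$. For a function $v$, staying at $s$ is greedy exactly when $v(s)-v(\bar s)\ge1/\beta$. Moving is greedy exactly when $v(s)-v(\bar s)\le1/\beta$.

Let $\sigma_s$ be the policy that stays at $s$ and moves at $\bar s$. Its value is $0$ at $s$ and $1$ at $\bar s$. Add the error $\epsilon_\beta$ at $\bar s$ and $-\epsilon_\beta$ at $s$. The difference between the two values becomes $1+2\epsilon_\beta=1/\beta$, so $\sigma_{\bar s}$ is greedy. The two policies can thus alternate forever. Each has loss $H=2\beta\epsilon_\beta/(1-\beta)^2$.

For (b), under each of the four policies the two states differ in value by at most $1$. After errors, they differ by less than $1/\beta$. Only moving is then greedy. $\square$

*Remark 13.* Section 4 of [6] concludes that no fixed MDP makes (1) tight at every discount factor. Its argument holds $\epsilon$ fixed as $\beta\to1$, and is correct under that condition. Theorem 12 shows that the condition cannot be dropped. Here the states, transitions and rewards are fixed, and only the error size varies.

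*Remark 14.* In this example the benefit of a lower discount factor can be computed exactly. Fix $\epsilon$, and evaluate with a discount factor $\gamma$ such that $1/(1+2\epsilon)\le\gamma<1$. By Theorem 12, the worst asymptotic loss over all $\epsilon$-runs with discount factor $\beta$ is
$$\sup_{\text{runs}}\ \limsup_{k\to\infty}\|v_\gamma-v_\gamma^{\pi_k}\|_\infty=\begin{cases}0,&\beta<1/(1+2\epsilon),\\[2pt]1/(1-\gamma),&1/(1+2\epsilon)\le\beta\le\gamma.\end{cases}$$
Lowering the discount factor past the threshold changes the worst case from losing all reward to losing none.

*Remark 15.* Theorem 4 has no analogue for approximate value iteration, for which small tight examples are known [9]. The present MDP also shows this. Let $\Delta_k$ be the difference between the two entries of the $k$th iterate. While $|\Delta_k|\le1/\beta$, an exact backup maps it to $-\beta\Delta_k$. Errors of size $\epsilon$ can therefore produce $|\Delta_{k+1}|=\min\{1/\beta,\ \beta|\Delta_k|+2\epsilon\}$. For any $\epsilon>\epsilon_\beta$, an iteration started at $v_\beta$ reaches $|\Delta_k|=1/\beta$ in finite time. From then on it has a greedy policy with loss $H$. From an optimal start, value iteration thus needs only two states to approach (1), whereas policy iteration needs $\Theta(\log H)$ to come within a constant factor.

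## 6 Conclusion and Future Work

A small state space does limit the deterioration of approximate policy iteration, but only when the horizon is exponential in the number of states. At $12\log_2H$ states, the quadratic bound already has the right order, even from an optimal policy. From a poor policy it can be exact on two states. A worst-case improvement of the bounds in [6] for problems of realistic size must therefore use more than the numbers of states and actions.

We have not matched the constants in the exponents of Theorem 11. Our counter also uses stochastic transitions, and we do not know whether deterministic MDPs allow exponential deterioration. Finally, it would be useful to know whether a fixed approximation architecture, such as least squares on a few features, can generate errors that drive such a counter.
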